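# Scalar Curvature at a Uniform Scale: Hyperedge Curvature and a Sharp Bishop Inequality under a Lower Ricci Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar curvature appears in the expansion of the volume of a small ball, and in that of the multi-marginal transport curvature of a small hyperedge. The scale at which these expansions become valid depends on the manifold and on the point. We remove this dependence for lower bounds, assuming only that the Ricci curvature is bounded below. On a complete $n$-manifold with $\mathrm{Ric}\ge-\Lambda$ and $\mathrm{Scal}\ge K$, and for any $K'<K$, every ball of radius $r\le r_0(n,\Lambda,K,K')$ has volume at most $\omega_nr^n\big(1-\frac{K'r^2}{6(n+2)}\big)$. The coefficient is sharp. For the heat-kernel random walk, we prove a matching uniform lower bound on the curvature of nearly isotropic hyperedges whose size is a small fixed multiple of the diffusion length. Both inequalities pass to non-collapsed Gromov–Hausdorff limits, singular points included.

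## I. Introduction

A graph or hypergraph built from samples of a manifold records the geometry at one resolution. To relate its curvature to Riemannian curvature, one must know how fine that resolution has to be. Lower Ricci bounds raise no such issue, because Bishop's volume inequality and the Wasserstein contraction of the heat flow [4] hold at every scale. This robustness underlies Ollivier's coarse Ricci curvature [2] and the theory of Ricci limit spaces.

The geometric meaning of scalar curvature rests instead on Taylor expansions. The classical one [5] is
$$\frac{\mathrm{vol}\,B_r(x)}{\omega_nr^n}=1-\frac{\mathrm{Scal}(x)}{6(n+2)}\,r^2+O(r^4).\tag{1}$$
Gromov used (1) to define *volumic* scalar curvature bounds on non-smooth spaces [6], and Ollivier asked for a discrete counterpart [3]. Asoodeh, Gao and Evans [1] defined a *coarse scalar curvature* of hyperedges by multi-marginal optimal transport. For small hyperedges filling a ball, they bounded it below by a multiple of the scalar curvature plus an error.

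In both expansions the error depends on derivatives of the metric. They therefore give no information at a scale fixed in advance, and nothing that survives a limit. The Gromov–Hausdorff stability of scalar curvature bounds under additional curvature assumptions is recorded as an open question in [7].

This paper shows that a lower Ricci bound makes one side of each expansion uniform. Let $M^n$ be complete, with $\mathrm{Ric}\ge-\Lambda$ and $\mathrm{Scal}\ge K$, and let $K'<K$. Our main result, Theorem 2, gives
$$\mathrm{vol}\,B_r(x)\le\omega_nr^n\Big(1-\frac{K'}{6(n+2)}\,r^2\Big)\qquad\text{for all }x\in M,\ r\le r_0(n,\Lambda,K,K').\tag{2}$$
No upper curvature bound, injectivity radius bound or non-collapsing is assumed. Theorem 2 also allows $K$ to be replaced by an explicit weighted average of the truncated scalar curvature over the ball.

Theorem 1 is the corresponding statement for hyperedges. It concerns the heat-kernel walk and nearly isotropic hyperedges that are small compared with the diffusion length, and it characterizes $\mathrm{Scal}\ge K$. It does not address the conjecture in [1], which is about the walk by uniform measures on balls.

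Several earlier comparisons involve scalar curvature. Brown and Freedman [8] and Kwong [9], [10] improve Bishop's inequality after averaging over all centres, which lets the geodesic flow turn Ricci curvature into scalar curvature. Deng [11] obtains the volumic bound given by the trace of a lower Ricci bound. Wang and Wang [12] prove an inequality like (2) for $C^1$ metrics, with an error governed by the modulus of continuity of the first derivatives. The preprint [13] bounds scalar curvature integrals on non-collapsed balls by way of volume deficits. Large balls under $\mathrm{Ric}\ge0$ are treated in [14], [15]. In the opposite direction, Bruè, Mondino and Semola [16] bound volume deficits from above using harmonic charts. Other heat-kernel and Gaussian approaches to scalar curvature appear in [17], [18]. To our knowledge, the sharp inequality (2) at every centre, with a radius depending only on lower curvature bounds, is new.

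The difficulty is that Bishop's argument sees only the radial Ricci curvature, which may vanish where the scalar curvature is large. The Bianchi identity relates the two, but only when the metric is close to flat in a strong norm. We show that a unit ball with volume deficit $O(\delta)$ and $\mathrm{Ric}\ge-O(\delta)$ has such a smooth model. The model may lie at distance $\sqrt\delta$ from the flat metric, yet it approximates the given metric in $L^1$ to within a small multiple of $\delta$ and retains its scalar curvature.

Section II fixes notation and recalls the tools we use. Section III treats hyperedges, and Section IV gives examples that delimit the results. The volume inequality and its consequences are proved in Section V. Section VI lists open problems.

## II. Coarse Scalar Curvature under a Lower Ricci Bound

### A. Notations

Throughout, $M$ is a complete connected Riemannian manifold without boundary, of dimension $n\ge2$. The curvatures $\mathrm{Ric}$ and $\mathrm{Scal}$ are traces, not the averages used in [1]. We write $\mathbb B_r$ for the Euclidean ball, $\omega_n$ for the volume of $\mathbb B_1$, and $\Delta_0$ for the Euclidean Laplacian. The heat semigroup is $P_t=e^{t\Delta}$, and $m_x^t$ is the heat-kernel measure based at $x$. Repeated indices are summed.

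### B. Manifolds with Ricci Curvature Bounded Below

We use the following known facts.

**(F1)** Under a lower Ricci bound, the following hold with uniform constants on balls of bounded radius: the Poincaré and Sobolev inequalities, Moser's local maximum principle, the Cheng–Yau gradient estimate and the Li–Yau heat kernel bounds (see [23]). There are cutoff functions with bounded Laplacian [19]. The segment inequality [19] states that, for $F\ge0$ and minimizing geodesics $\gamma_{yz}$,
$$\iint_{B_1\times B_1}\Big(\int_{\gamma_{yz}}F\Big)\,dy\,dz\le C\,\mathrm{vol}(B_1)\int_{B_2}F .$$

**(F2)** [19]–[21] Suppose $\mathrm{Ric}_{M_j}\ge-o(1)$ and $\mathrm{vol}\,B_1(x_j)\to\omega_n$. Then a subsequence converges in the pointed Gromov–Hausdorff sense, together with the volume measures. The unit ball of the limit is identified with $\mathbb B_1$ by a local isometry, and $d(y,z)=|y-z|$ whenever $|y|+|z|<1$.

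**(F3)** [22, Theorem 7.10] There is $\epsilon_n>0$ with the following property. Suppose $\mathrm{Ric}\ge-\epsilon_n$ and $B_4(p)$ is $\epsilon_n$-close to $\mathbb B_4$. Let $u:B_2(p)\to\mathbb R^n$ be harmonic with $|\nabla u^i|\le1+\epsilon_n$. If $|\langle\nabla u^i,\nabla u^l\rangle-\delta_{il}|$ and $|\nabla^2u|^2$ have mean at most $\epsilon_n$, then $u|_{B_1(p)}$ is a diffeomorphism onto its image.

**(F4)** Pointed $n$-manifolds with a common lower Ricci bound subconverge, with renormalized measures, to an RCD space $X$, and their heat kernels converge [24]. Equi-Lipschitz functions with locally bounded Laplacians that converge locally uniformly also converge strongly in $H^{1,2}_{\rm loc}$ [25]. If the Ricci bounds tend to zero, then $X=\mathbb R^l\times Y$, where $l\le n$, the factor $Y$ contains no line, and $Y$ is a point when $l=n$. In that case every harmonic function on $X$ with gradient of length one is an affine function on $\mathbb R^l$ [26], [27].

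### C. Hyperedge Curvature

**Definition 1** ([1], for the heat-kernel walk). For points $\xi_1,\dots,\xi_N\in M$ put $c(\xi_1,\dots,\xi_N)=\min_z\sum_id(\xi_i,z)$, and call a minimizing $z$ a *median*. The coarse scalar curvature of a hyperedge $E=\{x_1,\dots,x_N\}$ is
$$\kappa_t(E)=1-\frac{W_t(E)}{c(E)},\qquad W_t(E)=\inf_\pi\int c\,d\pi,$$
where $\pi$ ranges over the joint couplings of $m^t_{x_1},\dots,m^t_{x_N}$.

Gluing optimal couplings along a common marginal gives, for every $z$,
$$W_t(E)\le\sum_iW_1(m^t_{x_i},m^t_z).\tag{3}$$

**Definition 2.** A finite set $\mathscr P=\{p_1,\dots,p_N\}\subset\mathbb R^n\setminus\{0\}$ is an *isotropic pattern* if the unit vectors $e_i=p_i/|p_i|$ satisfy
$$\sum_ie_i=0,\qquad \sum_i|p_i|\,e_i\otimes e_i=\frac1n\Big(\sum_i|p_i|\Big)I.$$
A hyperedge $E=\{x_1,\dots,x_N\}$ is an *$\eta$-copy of $\mathscr P$ of size $r$* if $\big|d(x_i,x_l)-r|p_i-p_l|\big|\le\eta r$ for all $i,l$.

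The regular simplex and the cross-polytope, centred at the origin, are isotropic patterns. The origin is the unique median of any isotropic pattern. Being a copy depends only on mutual distances, so the notion makes sense in any metric space.

## III. Isotropic Hyperedges

Von Renesse and Sturm [4] characterized lower Ricci bounds by the contraction of pairs of heat kernels. Isotropic hyperedges play the same role for scalar curvature.

**Theorem 1.** *(a) Fix $n$, $\Lambda\ge0$, $K'<K$ and an isotropic pattern $\mathscr P$. For every sufficiently small $\theta>0$ there are $\eta,t_0>0$, depending only on these data and $\theta$, with the following property. If $\mathrm{Ric}\ge-\Lambda$ and $\mathrm{Scal}\ge K$ on $M$, and $t\le t_0$, then every $\eta$-copy $E$ of $\mathscr P$ of size $\theta\sqrt t$ satisfies*
$$\kappa_t(E)\ge K't/n.\tag{4}$$

*(b) Conversely, let $M$ have Ricci curvature bounded below. Suppose that, for some $\theta,\eta>0$ and all small $t$, (4) holds for all $\eta$-copies of the cross-polytope of size $\theta\sqrt t$. Then $\mathrm{Scal}\ge K'$.*

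*Proof.* (a) Fix $\theta$, and suppose the claim fails along a sequence with $\eta\to0$ and $t\to0$. Put $\delta=t$ and rescale so that the time becomes $1$. Then
$$\mathcal R:=\mathrm{Ric}+\Lambda\delta g\ge0,\qquad \mathrm{tr}\,\mathcal R\ge A\delta,\quad\text{where }A:=K+n\Lambda .$$
Let $z$ be a median of $E$, and let $\gamma_i$ be a minimizing geodesic from $z$ to $x_i$, of length $\ell_i$. Choose $1$-Lipschitz functions $\varphi^i$, vanishing at $z$, with
$$W^i:=W_1(m^1_{x_i},m^1_z)=P_1\varphi^i(x_i)-P_1\varphi^i(z).$$

Set $\varphi^i_s=P_s\varphi^i$ and $F^i_s=1-e^{-2\Lambda\delta s}|\nabla\varphi^i_s|^2$. The Bakry–Émery gradient bound gives $F^i_s\ge0$. Bochner's formula and the minimality of the heat kernel give, for $0<s<1$,
$$F^i_1\ge P_{1-s}F^i_s+2e^{-2\Lambda\delta}\int_s^1P_{1-s'}\Big[|\nabla^2\varphi^i_{s'}|^2+\mathcal R(\nabla\varphi^i_{s'},\nabla\varphi^i_{s'})\Big]ds'.\tag{5}$$
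Integrating $|\nabla\varphi^i_1|$ along $\gamma_i$ gives $W^i\le e^{\Lambda\delta}\big(\ell_i-\frac12\int_{\gamma_i}F^i_1\big)$. By (3) and the failure of (4),
$$\frac12\sum_i\int_{\gamma_i}F^i_1\le\Big(\Lambda+\frac{K'}n+o(1)\Big)\,\delta\sum_i\ell_i .\tag{6}$$
This is impossible if $A\le0$, so assume $A>0$. The same inequalities show that $W^i-\ell_i\to0$.

We first identify the limit, by a rigidity argument in the spirit of [28]. Pass to a limit $X=\mathbb R^l\times Y$ as in (F4), based at $z$. The functions $\varphi^i_s$ subconverge locally uniformly in space and time, and their Laplacians are bounded for each $s>0$.

Suppose $\ell_i\not\to0$. By (6), $F^i_1\to0$ at some point of $\gamma_i$. By (5) and the lower heat kernel bound, $|\nabla\varphi^i_s|\to1$ locally in measure, and $\nabla^2\varphi^i_s\to0$ locally in $L^2$ of space-time. The limit of $\varphi^i_s$ is thus independent of $s$, harmonic, and has unit gradient. By (F4) it is affine on $\mathbb R^l$. It increases by $d(x_i,z)$ from $z$ to $x_i$, so these two points lie in the same Euclidean slice.

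All the limit points therefore lie in one slice, where they form an isometric copy of $\theta\mathscr P$. Hence $X=\mathbb R^n$, and the median $z$ is the origin of that copy. It follows that $\ell_i\to\theta|p_i|$ and, by (F4), that $\langle\nabla\varphi^i_s,\nabla\varphi^l_s\rangle\to\langle e_i,e_l\rangle$ locally in measure. The nonzero eigenvalues of
$$T_s=\Big(\sum_i\ell_i\Big)^{-1}\sum_i\ell_i\,\nabla\varphi^i_s\otimes\nabla\varphi^i_s$$
are determined by this Gram matrix. Isotropy therefore gives $|T_s-g/n|\to0$ locally in measure.

Now put $\mathcal R'=A\mathcal R/\mathrm{tr}\,\mathcal R$. This tensor is nonnegative, has trace $A$, and satisfies $\delta\mathcal R'\le\mathcal R$. Insert it in (5). The estimate $|\nabla P_{s}f|\le Cs^{-1/2}\|f\|_\infty$ lets us evaluate the resulting integral at $z$ instead of at a point of $\gamma_i$, at a cost of $C\theta\delta$, where $C=C(n,A,\mathscr P)$. Using the Gaussian upper bound for the tails, we obtain
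$$\frac{\sum_i\int_{\gamma_i}F^i_1}{2\delta\sum_i\ell_i}\ge\int_0^1P_{1-s}\langle\mathcal R',T_s\rangle(z)\,ds-C\theta-o(1)=\frac An-C\theta-o(1).$$
This contradicts (6) when $C\theta<(K-K')/n$.

(b) Fix $p\in M$ and an orthonormal basis $e_1,\dots,e_n$ of $T_pM$. Put $r=\theta\sqrt t$ and $x_{\pm i}=\exp_p(\pm re_i)$. For small $t$ these points form an $\eta$-copy $E$ of the cross-polytope. The triangle inequality gives
$$c(E)=2nr,\qquad W_t(E)\ge\sum_{i=1}^nW_1(m^t_{x_i},m^t_{x_{-i}}).$$
Let $\varphi$ be a bounded $1$-Lipschitz function that agrees near $p$ with the signed distance to $\exp_p(e_i^\perp)$. Then $\nabla^2\varphi(p)=0$, and Bochner's formula gives $\partial_{e_i}\Delta\varphi(p)=-\mathrm{Ric}(e_i,e_i)$. Since $P_t\varphi=\varphi+t\Delta\varphi+O(t^2)$ near $p$,
$$W_1(m^t_{x_i},m^t_{x_{-i}})\ge2r\big(1-t\,\mathrm{Ric}(e_i,e_i)-o(t)\big).$$
Summing over $i$ gives $\kappa_t(E)\le t\,\mathrm{Scal}(p)/n+o(t)$. ∎

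## IV. Examples

*Example 1.* On $S^2\times\mathbb R^{n-2}$, let $E$ lie in a Euclidean slice. The translation coupling gives $W_t(E)\le c(E)$. Projecting to the Euclidean factor and applying Jensen's inequality gives the reverse inequality. So $\kappa_t(E)=0$ although $\mathrm{Scal}>0$, and Theorem 1 needs a condition on the shape of the hyperedge.

*Example 2.* The product $H^2\times S^2\times\mathbb R^{n-4}$, with curvatures $-1$ and $1$, has $\mathrm{Ric}\ge-1$ and $\mathrm{Scal}=0$. By [5], the $r^4$ coefficient in (1) is here a positive multiple of $8|\mathrm{Ric}|^2-3|\mathrm{Rm}|^2=8$. Thus (2) can fail with $K'=K$. Shrinking the metric keeps $\mathrm{Scal}=0$ and makes the volume of balls of any fixed radius arbitrarily large. So, for $n\ge4$, the dependence of $r_0$ on $\Lambda$ cannot be removed.

*Example 3.* For $n\ge3$ and $\alpha<1$, the cone $dt^2+\alpha^2t^2g_{S^{n-1}}$ has $\mathrm{Ric}\ge0$ and positive scalar curvature away from its tip. Its radial Ricci curvature vanishes there. Hence the Ricci curvature along geodesics from the centre need not reflect a lower scalar bound, even on average.

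## V. Volume of Balls in a Riemannian Manifold Setting

The weight in our inequality is
$$\chi_r(t)=\frac1{2(n-1)}\int_t^r(r^{n-1}-s^{n-1})\,s^{2-n}\,ds\qquad(0<t\le r),$$
extended by zero for $t>r$. It is nonnegative and satisfies
$$\chi_r(t)=r^2\chi_1(t/r),\qquad\int_{\mathbb R^n}\chi_r(|\xi|)\,d\xi=\frac{\omega_nr^{n+2}}{6(n+2)}.\tag{7}$$

We prepare the theorem with four lemmas. They concern a sequence of pointed manifolds $(M,x)$, whose index we suppress, with $\delta\to0$ and
$$\mathcal R:=\mathrm{Ric}+\Lambda\delta g\ge0,\qquad\mathrm{vol}\,B_1(x)\ge\omega_n-C\delta.\tag{8}$$
Constants $C$ are independent of the index. We assume $\Lambda\delta\le1$ and pass to a limit as in (F2).

### A. Volume Deficits at Nearby Centres

Let $v(r)$ be the volume of an $r$-ball in the space form with $\mathrm{Ric}=-\Lambda\delta$. By Bishop–Gromov, the deficit
$$\mathcal D(y,r)=1-\mathrm{vol}\,B_r(y)/v(r)$$
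lies in $[0,1]$ and is nondecreasing in $r$. By (8), $\mathcal D(x,1)\le C\delta$. Write
$$\langle F\rangle_s=\frac1{v(s)}\int_{B_s(x)}F,\qquad\bar{\mathcal D}(s,r)=\langle\mathcal D(\cdot,r)\rangle_s .$$

A *cutoff on $[r,r+h]$* is a smooth nonincreasing function $k$ that equals $1$ up to $r$, vanishes beyond $r+h$, and satisfies $|k^{(m)}|\le Ch^{-m}$ for $m\le3$. For such $k$ define
$$D_k(y)=\int(-k')\,v\,\mathcal D(y,\cdot)\,dt=\int kv'\,dt-\int_Mk(d(y,z))\,d\mathrm{vol}(z)\ \ge0 .$$

An averaged bound for deficits at varying centres also appears in [13, §10]. We give a short proof of the form we need, using the weighted absorption familiar from the Cauchy–Kovalevskaya theorem.

**Lemma 1.** *There are constants $C_0$ and $L\ge1$, depending only on $n$, such that for $\frac12\le r<r+h\le1$, $s\le1$, and any cutoff $k$ on $[r,r+h]$,*
$$\langle D_k\rangle_s\le D_k(x)+C_0h^{-2}\int_0^s(s-t)\,\bar{\mathcal D}(t,r+h)\,dt.\tag{9}$$
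*Moreover, whenever $r\ge\frac12$ and $r+Ls<1$,*
$$\bar{\mathcal D}(s,r)\le C_0\,\mathcal D(x,1)\,(1-r-Ls)^{-3}.\tag{10}$$

*Proof.* Let $\mathcal Lk=k''+(v''/v')k'$ be the radial Laplacian of the space form. Laplacian comparison gives $\Delta_yk(d(y,z))\ge(\mathcal Lk)(d(y,z))$ as distributions. Integrate in $z$ and use $\int(\mathcal Lk)v'\,dt=0$. This yields
$$\Delta D_k\le-\int(\mathcal Lk)'\,v\,\mathcal D(\cdot,t)\,dt\le Ch^{-2}\,\mathcal D(\cdot,r+h).$$

Define $T$ by $T=0$ on $[s,\infty)$ and $-T'(t)=(1-v(t)/v(s))/v'(t)$ on $(0,s)$. By Laplacian comparison, $\Delta T(d(x,\cdot))$ is at least $1_{B_s(x)}/v(s)$ minus the Dirac mass at $x$. Pair this inequality with $D_k\ge0$ and use $-T'(t)v(t)\le C(s-t)$. This proves (9).

Since $v(r)\mathcal D(\cdot,r)\le D_k\le v(1)\mathcal D(\cdot,1)$, it follows that
$$\bar{\mathcal D}(s,r)\le C_1\mathcal D(x,1)+C_1h^{-2}\int_0^s(s-t)\,\bar{\mathcal D}(t,r+h)\,dt .$$
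Let $Q\le1$ be the supremum of $b^3\bar{\mathcal D}(s,r)$ over all $r\ge\frac12$ and $s>0$ with $b:=1-r-Ls>0$. Taking $h=b/2$, we get
$$\bar{\mathcal D}(s,r)\le C_1\mathcal D(x,1)+\frac{4C_1Q}{b^2}\int_0^\infty\frac{w\,dw}{(b/2+Lw)^3}=C_1\mathcal D(x,1)+\frac{4C_1Q}{L^2b^3}.$$
If $L^2\ge8C_1$, then $Q\le C_1\mathcal D(x,1)+Q/2$. This is (10). ∎

### B. A Harmonic Chart with Energy of Order δ

Fix $a\in(0,\frac1{20})$. From now on, constants may depend on $a$. Put $\Omega_m=B_{1-ma}(x)$ and $s_0=a/(8L)$. For a map $u$ into $\mathbb R^n$, write $G^{il}=\langle\nabla u^i,\nabla u^l\rangle$ and $H=G-I$.

As in the cone-splitting arguments of [19], [22], the chart comes from differences of regularized squared distances.

**Lemma 2.** *Along a subsequence there are uniformly Lipschitz harmonic maps $u:\Omega_3\to\mathbb R^n$, converging uniformly to the identity of $\mathbb B_{1-3a}$, such that*
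$$\int_{\Omega_3}\big(|H|^2+|\nabla H|^2+|\nabla^2u|^2+|\Delta H|\big)\le C\delta,\qquad\mathrm{vol}\{|H|>\tfrac12\}=o(\delta).\tag{11}$$
*Moreover $G\le(1+o(1))I$ on $\Omega_4$. For small $\delta$, the restriction of $u$ to $\Omega_5$ is a diffeomorphism onto a set containing $\mathbb B_{1-6a}$.*

*Proof.* By (10), $\bar{\mathcal D}(s_0,1-a/2)\le C\delta$. Markov's inequality and volume convergence provide points $y_1,\dots,y_n\in B_{s_0}(x)$ with $\mathcal D(y_i,1-a/2)\le C\delta$ which subconverge to a basis $\bar y_1,\dots,\bar y_n$ of $\mathbb R^n$. Put $y_0=x$.

Let $y$ be one of these points, and let $\rho=d(y,\cdot)$ and $f=\rho^2/2$. The measure $\mu=n\,\mathrm{vol}-\Delta f$ is at least $-C\delta\,\mathrm{vol}$ on $B_1(y)$. For a cutoff $k$ on $[1-3a/4,1-a/2]$,
$$\int k(\rho)\,d\mu=\int\big(nk(\rho)+\rho k'(\rho)\big)\,d\mathrm{vol}=O(\delta).$$
Indeed, the second integral vanishes in $\mathbb R^n$, and the relevant balls have Euclidean volume up to $O(\delta)$. Hence $|\mu|(\Omega_1)\le C\delta$.

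Solve $\Delta\beta=n$ in $\Omega_1$ with $w:=\beta-f\in H^1_0(\Omega_1)$. By (F1), $|w|\le C$, and $|\nabla\beta|\le C$ on $\Omega_2$. Since $\Delta w=\mu$, every bounded $\phi\in H^1_0(\Omega_1)$ satisfies
$$\Big|\int\langle\nabla w,\nabla\phi\rangle\Big|\le C\delta\|\phi\|_\infty .$$
Taking $\phi=w$ gives $\|\nabla w\|_2^2\le C\delta$. Next take $\phi$ solving $\Delta\phi=f_0+\mathrm{div}\,Z_0$, with $f_0$ and $Z_0$ bounded. Moser iteration bounds $\|\phi\|_\infty$, so by duality $\|w\|_1+\|\nabla w\|_1\le C\delta$.

Because $\frac12|\nabla f|^2=f$, the function
$$q:=\tfrac12|\nabla\beta|^2-\beta=\langle\nabla f,\nabla w\rangle+\tfrac12|\nabla w|^2-w$$
has $\|q\|_1\le C\delta$. Bochner's formula gives $\Delta q=|\nabla^2\beta-g|^2+\mathrm{Ric}(\nabla\beta,\nabla\beta)$. Testing against a cutoff with bounded Laplacian, we obtain
$$\int_{\Omega_3}\big(|\nabla^2\beta-g|^2+\mathcal R(\nabla\beta,\nabla\beta)\big)\le C\delta .$$

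Let $\beta_i$ be the function belonging to $y_i$. The differences $\beta_0-\beta_i$ are harmonic, and they converge uniformly on $\Omega_2$ to $\langle\bar y_i,\xi\rangle-|\bar y_i|^2/2$. By (F4), their mean Gram matrix on $\Omega_3$ converges to $(\langle\bar y_i,\bar y_l\rangle)$. A bounded affine change therefore produces a map $u$ that converges to the identity and for which $H$ has mean zero. Since $\mathcal R\ge0$,
$$\int_{\Omega_3}\big(|\nabla^2u|^2+\mathcal R(\nabla u^i,\nabla u^i)\big)\le C\delta .$$

We have $|\nabla H|\le C|\nabla^2u|$ and
$$\tfrac12\Delta H^{il}=\langle\nabla^2u^i,\nabla^2u^l\rangle+\mathrm{Ric}(\nabla u^i,\nabla u^l).\tag{12}$$
The Sobolev–Poincaré inequality gives $\|H\|_{2p}\le C\sqrt\delta$ for some $p>1$. Together these prove (11).

For a unit vector $e$, (12) gives $\Delta H(e,e)\ge-C\delta$. The local maximum principle then yields $H\le C\sqrt\delta\,I$ on $\Omega_4$.

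Finally, (F3) applies on balls of a small fixed radius centred in $\Omega_5$. Since $u$ converges uniformly to the identity, it is injective on all of $\Omega_5$. Its image is open, comes arbitrarily close to $0$, and has boundary near $\partial\mathbb B_{1-5a}$. The image therefore contains $\mathbb B_{1-6a}$. ∎

### C. A Smooth Model

We now use $u$ as a coordinate $\xi$ on $\mathbb B_{1-6a}$. The inverse metric is $G$, and $d\mathrm{vol}=\varrho\,d\xi$ with $\varrho=(\det G)^{-1/2}$. Since $G$ is bounded,
$$\varrho\ge c>0,\qquad|\varrho-1|\le C\varrho|H|,\qquad\|\varrho-1\|_{L^1(d\xi)}\le C\sqrt\delta .$$
The density $\varrho$ need not be bounded. Harmonicity reads $\partial_l(\varrho G^{li})=0$.

Let $\phi_\tau$ be a nonnegative radial mollifier at scale $\tau<a$. On $U=\mathbb B_{1-7a}$ define
$$\tilde H=\phi_\tau*H,\qquad\tilde G=I+\tilde H,\qquad\tilde g=\tilde G^{-1}.$$
Objects belonging to $\tilde g$ carry a tilde. The symbol $O_\tau$ denotes a bound in every $C^m$ norm, with constants that may depend on $\tau$ and $m$. The constants $C$ do not depend on $\tau$.

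**Lemma 3.** *For fixed $\tau$ and all sufficiently small $\delta$, the following hold.*

*(a) $\tilde H=O_\tau(\sqrt\delta)$ and $\widetilde{\mathrm{Ric}}=O_\tau(\delta)$.*

*(b) $\int_U\big(\varrho\,|H-\tilde H|+|\varrho-\tilde\varrho|\big)\,d\xi\le C\tau\delta$.*

*(c) For every fixed nonnegative $\zeta\in C_c^\infty(\mathbb B_{1-8a})$,*
$$\int\zeta\,\widetilde{\mathrm{Scal}}\,d\xi\ge\int\zeta\,\mathrm{Ric}(\nabla u^i,\nabla u^i)\,d\mathrm{vol}-C_\zeta\tau\delta .$$

*Proof.* We start with a cofactor estimate of the kind used in [29]. For any function $F$,
$$|\partial F-\varrho G\,\partial F|\le C\varrho\,|H|\,|\nabla F|.\tag{13}$$
To see this, note that $|G^{1/2}\partial F|=|\nabla F|$, and that the vector on the left equals
$$\varrho\big[(\det G)^{1/2}G^{-1/2}-G^{1/2}\big]G^{1/2}\partial F .$$
The matrix in brackets is bounded even where $G$ degenerates, and it is $O(|H|)$ near $G=I$.

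Apply (13) to the entries of $H$. By (11),
$$\Delta_0H=\varrho\,\Delta H+\partial_lZ^l,\qquad\|\varrho\,\Delta H\|_{L^1(d\xi)}+\|Z\|_{L^1(d\xi)}\le C\delta.\tag{14}$$

*Proof of (b).* The difference between $\phi_\tau$ and the Dirac mass equals $\Delta_0N_\tau$, where $N_\tau$ is radial and supported in $\overline{\mathbb B}_\tau$, and $\|N_\tau\|_1+\|\partial N_\tau\|_1\le C\tau$. Hence (14) gives
$$\|H-\tilde H\|_{L^1(U,d\xi)}\le C\tau\delta .$$
Also $\tilde H=O_\tau(\sqrt\delta)$, by (11). Split $U$ into $\{|H|\le\frac12\}$, where $\varrho$ is a smooth bounded function of $G$, and its complement, which has volume $o(\delta)$. This proves (b). More generally, for any fixed smooth function $\Phi$ of symmetric matrices,
$$\|\varrho\,\Phi(G)-\tilde\varrho\,\Phi(\tilde G)\|_{L^1(U,d\xi)}\le C_\Phi\tau\delta.\tag{15}$$

*Proof of (a).* By (14), $\Delta_0\tilde H=O_\tau(\delta)$. Next,
$$\varrho G=I+H-\tfrac12(\mathrm{tr}H)I+O(\varrho|H|^2).$$
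Mollifying $\partial_l(\varrho G^{li})=0$ gives $\partial_l\tilde H^{li}-\frac12\partial_i\mathrm{tr}\tilde H=O_\tau(\delta)$. Therefore
$$V^i:=\tilde\Delta\xi^i=\tilde\varrho^{-1}\partial_l(\tilde\varrho\,\tilde G^{li})=O_\tau(\delta).$$
Bochner's formula for the coordinate functions of $\tilde g$ now reads
$$\widetilde{\mathrm{Ric}}_{il}=\tfrac12\tilde\Delta\tilde H^{il}-\langle\tilde\nabla^2\xi^i,\tilde\nabla^2\xi^l\rangle-\tfrac12(\partial_iV^l+\partial_lV^i)+O_\tau(\delta^{3/2}).\tag{16}$$
Every term on the right is $O_\tau(\delta)$.

*Proof of (c).* We integrate the trace of (16) against $\zeta$ and treat its three terms in turn. Replacing $d\xi$ by $\tilde\varrho\,d\xi$ in any of them costs $o(\delta)$.

For the last term, integration by parts, harmonicity and (15) give
$$\int\zeta\,\partial_iV^i\,d\xi=\int\partial_i\partial_l\zeta\,(\tilde\varrho\tilde G^{il}-\varrho G^{il})\,d\xi+o(\delta)=O(\tau\delta).$$

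For the first term, we have $\tilde\Delta\zeta=\tilde G^{il}\partial_i\partial_l\zeta+V^i\partial_i\zeta$ and $\Delta\zeta=G^{il}\partial_i\partial_l\zeta$. So (15) gives
$$\int\zeta\,\tilde\Delta\,\mathrm{tr}\tilde H\,d\xi=\int\mathrm{tr}\tilde H\;\tilde G^{il}\partial_i\partial_l\zeta\;\tilde\varrho\,d\xi+o(\delta)=\int\zeta\,\Delta\,\mathrm{tr}H\,d\mathrm{vol}+O(\tau\delta).$$

For the middle term, put
$$\Gamma^{ilm}=\nabla^2u^i(\nabla u^l,\nabla u^m)=\tfrac12\big(\langle\nabla u^l,\nabla H^{im}\rangle+\langle\nabla u^m,\nabla H^{il}\rangle-\langle\nabla u^i,\nabla H^{lm}\rangle\big).$$
By (13) and (11), $\varrho\,\Gamma^{ilm}$ differs from $\frac12(\partial_lH^{im}+\partial_mH^{il}-\partial_iH^{lm})$ by $O(\delta)$ in $L^1(d\xi)$. The same formula for $\tilde g$ then shows that
$$\tilde\nabla^2\xi=\phi_\tau*(\varrho\,\Gamma)+O_\tau(\delta).$$
By Cauchy–Schwarz,
$$|\phi_\tau*(\varrho\Gamma)|^2\le(\phi_\tau*\varrho)\cdot\phi_\tau*(\varrho|\Gamma|^2).$$
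Here $\phi_\tau*\varrho\to1$ uniformly. Also $|\Gamma|^2\le(1+o(1))|\nabla^2u|^2$, because $G\le(1+o(1))I$. Consequently
$$\int\zeta\,|\tilde\nabla^2\xi|^2\,d\xi\le\int(\phi_\tau*\zeta)\,|\nabla^2u|^2\,d\mathrm{vol}+o(\delta)\le\int\zeta\,|\nabla^2u|^2\,d\mathrm{vol}+C_\zeta\tau\delta .$$

Combining the three estimates with the trace of (12) proves (c). ∎

For the smooth model, the Bianchi identity converts radial Ricci curvature into scalar curvature.

**Lemma 4.** *For fixed $\tau$, uniformly for $|y|\le a$ and $r\le1-9a$,*
$$\widetilde{\mathrm{vol}}\,\tilde B_r(y)\le\omega_nr^n-\int\chi_r(|\xi-y|)\,\widetilde{\mathrm{Scal}}(\xi)\,d\xi+O(\delta^{3/2}).$$

*Proof.* By Lemma 3(a), the geodesics $\gamma$ of $\tilde g$ from $y$ have no conjugate points in this range, and they are within $O(\sqrt\delta)$ of straight lines in $C^1$. The index form comparison bounds the polar Jacobian:
$$J(t,\vartheta)\le t^{n-1}\exp\Big(-\int_0^t\frac{s(t-s)}t\,\widetilde{\mathrm{Ric}}(\dot\gamma,\dot\gamma)\,ds\Big).\tag{17}$$
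Define
$$\Pi(s)=\int_{S^{n-1}}\widetilde{\mathrm{Ric}}_{y+s\vartheta}(\vartheta,\vartheta)\,d\vartheta,\qquad\mathcal M(s)=\int_{|\xi-y|<s}\widetilde{\mathrm{Scal}}\,d\xi .$$
Since $\widetilde{\mathrm{Ric}}=O_\tau(\delta)$, (17) gives
$$\int_{S^{n-1}}J\,d\vartheta\le n\omega_nt^{n-1}-t^{n-2}\int_0^ts(t-s)\,\Pi(s)\,ds+O(\delta^{3/2}).$$

By the contracted Bianchi identity, the Euclidean divergence of $\widetilde{\mathrm{Ric}}-\frac12\widetilde{\mathrm{Scal}}\,I$ is $O(\delta^{3/2})$. Pair this tensor with the field $\xi-y$ on the ball of radius $s$. The divergence theorem gives
$$s^n\Pi-\tfrac12s\mathcal M'=\big(1-\tfrac n2\big)\mathcal M+O(\delta^{3/2}s^n),$$
that is,
$$\Pi=\frac1{2s}\,(s^{2-n}\mathcal M)'+O(\delta^{3/2}).$$
An integration by parts now yields
$$\int_{S^{n-1}}J\,d\vartheta\le n\omega_nt^{n-1}-\tfrac12t^{n-2}\int_0^ts^{2-n}\mathcal M(s)\,ds+O(\delta^{3/2}).$$
Integrating over $t\in(0,r)$ produces the weight $\chi_r$. ∎

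### D. The Bishop Inequality for Scalar Curvature

**Theorem 2.** *For $n\ge2$, $\Lambda,A\ge0$ and $\epsilon>0$ there is $r_0>0$ with the following property. On every complete $n$-manifold with $\mathrm{Ric}\ge-\Lambda$, for every $x$ and every $r\le r_0$,*
$$\mathrm{vol}\,B_r(x)\le\omega_nr^n-\int_{B_r(x)}\chi_r(d(x,z))\,\min\{\mathrm{Scal}(z),A\}\,d\mathrm{vol}(z)+\epsilon\,r^{n+2}.\tag{18}$$
*In particular, if also $\mathrm{Scal}\ge K$ and $K'<K$, then (2) holds with a radius depending only on $n,\Lambda,K,K'$.*

*Proof.* Suppose (18) fails along a sequence with $r\to0$. Rescale the balls to radius $1$ and put $\delta=r^2$. In the rescaled metric let $\sigma=\min\{\mathrm{Scal}/\delta,A\}$, so that $-n\Lambda\le\sigma\le A$. Then
$$\omega_n-\mathrm{vol}\,B_1(x)<\delta\int\chi_1(d(x,\cdot))\,\sigma\,d\mathrm{vol}-\epsilon\delta .$$
The weight $\chi_1$ is a positive mixture of indicator functions of balls, so Bishop's inequality bounds the integral. Thus (8) holds.

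Along a subsequence, $\sigma\,d\mathrm{vol}$ converges weakly on the unit ball to $\bar\sigma\,d\xi$, with $\bar\sigma$ bounded. By (1) and (7),
$$v(t)=\omega_nt^n+n\Lambda\delta\int\chi_t\,d\xi+O(\delta^2).\tag{19}$$
Our assumption therefore implies
$$\limsup\,\delta^{-1}v(1)\,\mathcal D(x,1)\le\int\chi_1\,(\bar\sigma+n\Lambda)\,d\xi-\epsilon.\tag{20}$$

Fix $a$, the chart of Lemma 2, and a cutoff $k$ on $[1-10a,1-9a]$. For $s\le s_0$ choose $\psi\in C_c^\infty(\mathbb B_s)$ with $0\le\psi\le(\omega_ns^n)^{-1}$ and $\int\psi\,d\xi\ge1-s$. We estimate $\int\psi D_k\,d\mathrm{vol}$ from both sides.

*Upper bound.* For small $\delta$, the support of $\psi$ lies in $B_s(x)$. Since $D_k\ge0$, Lemma 1 gives
$$\int\psi D_k\,d\mathrm{vol}\le\frac{v(s)}{\omega_ns^n}\,\langle D_k\rangle_s\le v(1)\,\mathcal D(x,1)+C_as^2\delta+o(\delta),\tag{21}$$
where $C_a$ does not depend on $s$.

*Lower bound.* Let $y\in\mathrm{supp}\,\psi$ and $d(y,z)\le1-9a$. A minimizing $g$-geodesic from $y$ to $z$ stays in $U$, and its $\tilde g$-speed is at most $1+C|H-\tilde H|$. Since $k$ is Lipschitz and nonincreasing,
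$$k(d(y,z))\le k(\tilde d(y,z))+C\int_{\gamma_{yz}}|H-\tilde H| .$$
The segment inequality and Lemma 3(b) give
$$\iint\psi(y)\,k(d(y,z))\,d\mathrm{vol}(z)\,d\mathrm{vol}(y)\le\iint\psi(y)\,k(\tilde d(y,z))\,d\widetilde{\mathrm{vol}}(z)\,d\mathrm{vol}(y)+C\tau\delta .$$
The inner integral on the right equals $\int(-k'(t))\,\widetilde{\mathrm{vol}}\,\tilde B_t(y)\,dt$. Put
$$\zeta=\psi*\int(-k'(t))\,\chi_t\,dt .$$
This is a nonnegative function in $C_c^\infty(\mathbb B_{1-8a})$, independent of $\tau$ and $\delta$. Lemma 4 and (19) yield
$$\int\psi D_k\,d\mathrm{vol}\ge\int\zeta\,(\widetilde{\mathrm{Scal}}+n\Lambda\delta)\,d\xi-C\tau\delta-o(\delta).$$
Here we replaced $d\mathrm{vol}(y)$ by $dy$ in terms of size $O_\tau(\delta)$, at a cost of $o(\delta)$.

Because $\mathcal R\ge0$, we have pointwise
$$\mathrm{Ric}(\nabla u^i,\nabla u^i)\ge\lambda_{\min}(G)\,\mathrm{tr}\,\mathcal R-\Lambda\delta\,\mathrm{tr}\,G\ge\delta\sigma-C\delta|H| .$$
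Apply Lemma 3(c), let $\delta\to0$, and then let $\tau\to0$. We obtain
$$\liminf\,\delta^{-1}\int\psi D_k\,d\mathrm{vol}\ge\int\zeta\,(\bar\sigma+n\Lambda)\,d\xi.\tag{22}$$

Together, (20), (21) and (22) give
$$\int\zeta\,(\bar\sigma+n\Lambda)\,d\xi\le\int\chi_1\,(\bar\sigma+n\Lambda)\,d\xi-\epsilon+C_as^2 .$$
Let $s\to0$ and then $a\to0$. Then $\zeta\to\chi_1$ in $L^1$, and we reach the contradiction $0\le-\epsilon$. This proves (18).

For (2), return to the original scale and take $A=|K|$, so that $\min\{\mathrm{Scal},A\}\ge K$. If $\mathrm{vol}\,B_r(x)\le(1-r)\omega_nr^n$, then (2) is immediate for small $r$. Otherwise, Bishop–Gromov shows that all concentric smaller balls have Euclidean volume up to a factor $1+O(r)$. By (7),
$$\int\chi_r(d(x,\cdot))\,d\mathrm{vol}=(1+O(r))\,\frac{\omega_nr^{n+2}}{6(n+2)},$$
and (18) with small $\epsilon$ gives (2). ∎

The expansion (1) shows that the coefficient in (2) is optimal. It also shows that (2), assumed for all $K'<K$, implies $\mathrm{Scal}\ge K$. Since the radius is uniform, the inequality survives limits.

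**Corollary 1.** *Let $X$ be a pointed Gromov–Hausdorff limit of complete $n$-manifolds $(M_j,x_j)$ with $\mathrm{Ric}\ge-\Lambda$, $\mathrm{Scal}\ge K$ and $\inf_j\mathrm{vol}\,B_1(x_j)>0$. Then (2) holds for the Hausdorff measure $\mathcal H^n$ at every point of $X$, with the same $r_0$. In particular,*
$$\liminf_{r\to0}\frac{6(n+2)}{r^2}\Big(1-\frac{\mathcal H^n(B_r(x))}{\omega_nr^n}\Big)\ge K\qquad\text{for every }x\in X .$$
*Theorem 1(a) also holds on $X$, with $\eta/2$ in place of $\eta$.*

*Proof.* Volumes of balls converge [20], which gives the first assertion. An $\eta/2$-copy in $X$ is a limit of $\eta$-copies in $M_j$. The costs $c$ converge locally uniformly, and the heat kernels converge by (F4). A weak limit of optimal couplings is therefore a coupling on $X$, so $W_t$ is lower semicontinuous and (4) passes to the limit. ∎

When $\mathrm{Ric}\ge0$, Theorem 2 combines with the known estimate for large balls to give one inequality for all radii.

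**Corollary 2.** *There is $c_n>0$ such that every complete $n$-manifold with $\mathrm{Ric}\ge0$ and $\mathrm{Scal}\ge K>0$ satisfies*
$$\mathrm{vol}\,B_r(x)\le\frac{\omega_nr^n}{1+c_nKr^2}\qquad\text{for all }x\text{ and all }r>0 .$$

*Proof.* Scale so that $K=1$. For $r\le r_0(n)$, use (2) with $K'=\frac12$. For $r\ge R(n)$, with $R(n)$ large, use the bound $\mathrm{vol}\,B_r(x)\le C(n)r^{n-2}$ of [14, Corollary 2.3] (see also [15]). For $r_0\le r\le R$, Bishop–Gromov bounds the volume ratio by its value at $r_0$, which is less than $1$ by a definite amount. ∎

## VI. Conclusion and Future Work

Under a lower Ricci bound, a lower scalar curvature bound is visible at a scale that does not depend on the manifold. It limits the volume of every small ball with the sharp coefficient. It also forces the heat kernels based at the vertices of a small, nearly isotropic hyperedge to contract jointly. Both conclusions hold on non-collapsed limit spaces, where the curvature tensor is not classically defined.

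Three questions remain open here. First, our radius $r_0$ comes from compactness and is not effective, and we do not know whether the error $\epsilon r^{n+2}$ in (18) can be improved to $C(n,\Lambda,A)\,r^{n+4}$. Second, Theorem 1 uses the heat kernel, and we have no uniform version for the ball walk of [1]. Third, it would be valuable to derive (2) directly from (4) on spaces not known to be limits of manifolds, and ultimately on hypergraphs.
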